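# Limits to the Untangling of Object Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of objects that a perceptron can classify per input neuron depends on the size and dimension of the manifolds representing them. Can nonlinear processing ahead of the perceptron raise this capacity? We prove sharp limits for randomly oriented manifolds, with no assumptions on depth, weights or continuity. For balls of radius at most one and large effective dimension, no map fixed in advance improves, to leading order, on the capacity of the unprocessed input. For odd maps this holds at every radius, and for line segments it holds exactly, at every finite size. We also determine how much information a learned odd map must store to exceed the capacity of segments.

---

Sensory hierarchies are thought to support recognition by untangling the manifolds of responses evoked by each object, until a linear readout can tell the objects apart [1]. Chung, Lee and Sompolinsky made this idea quantitative. Extending Gardner's theory [2], they computed the perceptron capacity for randomly oriented segments, balls and more general shapes [3,4]. Capacity measured in this way rises along the layers of trained deep networks [5]. This leaves a basic question. Is there a general-purpose nonlinear transformation that makes manifolds easier to read out, or must a gain rely on knowledge of the objects?

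For isolated points, Cover's theorem gives the answer: no representation yields more than two points per neuron [6]. His counting has been extended to randomly oriented multiplets [7], but not to their images under arbitrary maps. Work on particular random architectures describes how they bend manifolds [8] and what width suffices to separate them [9]. The law of robustness [10] covers general architectures, but assumes bounded parameters and loses constant and logarithmic factors. In this work we show that the capacity formulas of Ref. [3] are the counterpart of Cover's bound: in the regimes stated below, they are maxima over representations. The proofs combine the Borsuk–Ulam theorem with inequalities for the probability that a random cone meets an arbitrary set. Longer arguments are given in the supplementary material (SM).

***Line segments:*** We define segments and balls together. There are $P$ objects in $\mathbb R^N$,

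$$
\mathcal M^\mu=\left\{\frac{x^\mu+R\sum_{i=1}^D s_iu_i^\mu}{\sqrt{1+R^2\|\vec s\|^2}}:\ \|\vec s\|\le1\right\},\tag{1}
$$

where $0<R<\infty$ and all components of the centers $x^\mu$ and axes $u_i^\mu$ are independent standard Gaussians. Segments have $D=1$. This is the ensemble of Ref. [3], with each point rescaled to be a standard Gaussian vector. The rescaling has no effect on zero-margin classification by a perceptron, or by any positively homogeneous network. The labels $y^\mu=\pm1$ are fixed. They are *balanced* if half are positive.

A *hierarchy* is any Borel map $\phi:\mathbb R^N\to\mathbb R^M$ chosen independently of the objects. It is *odd* if $\phi(-x)=-\phi(x)$, as for a network of unbiased tanh or sign units. We call the objects *separable* if

$$
0\notin\operatorname{conv}\bigcup_\mu y^\mu\phi(\mathcal M^\mu),
$$

and write $p_{\rm sep}$ for the probability of this event. Separability is necessary for a readout $w$ with $y^\mu w\cdot\phi>0$ on every $\mathcal M^\mu$. It is also sufficient when $\phi$ is continuous. A threshold counts as a constant coordinate of $\phi$. Capacity is measured by $P/M$.

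For unprocessed segments the capacity is [3]

$$
\alpha_1^{-1}=\frac12+\frac\theta\pi,\qquad \theta=2\arctan R .
$$

**Theorem 1.** *Let $D=1$.*

*(a) For all $N,M,P$, all labels and every odd hierarchy,*

$$
p_{\rm sep}\le\Pr\left[\mathrm{Bin}(P-1,\tfrac12)+\mathrm{Bin}(P,\tfrac\theta\pi)<M\right],\tag{2}
$$

*where the binomial variables are independent. Equality holds for every linear map of rank $M$.*

*(b) Let $R\le2-\sqrt3$, $\varepsilon\in(0,1)$ and $M\le(1-\varepsilon)P/\alpha_1$. For balanced labels and every hierarchy, odd or not, $p_{\rm sep}\le Ke^{-cP}$. The constants $K,c>0$ depend only on $R$ and $\varepsilon$.*

The right side of Eq. (2) drops from one to zero at $P/M=\alpha_1$. It agrees with the count obtained in Ref. [7] for linear classification of pairs. The content of the theorem is that nonlinearity never improves on it. As $R\to0$ it becomes Cover's bound, and for $M=1$ it is a version of Borell's theorem that half-spaces are the most stable sets under Gaussian noise [11].

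***Tangles:*** Put $d=D+1$ and $X^\mu=(x^\mu,u^\mu_1,\dots,u^\mu_D)$. A *cone* is a set closed under multiplication by nonnegative scalars; it need not be convex. The object $\mathcal M^\mu$ is the image under $X^\mu$ of the unit vectors in the circular cone

$$
C_d(\lambda)=\{v\in\mathbb R^d:\ v_1\ge0,\ \|v\|^2-v_1^2\le\lambda\|v\|^2\},
$$

with $\lambda=R^2/(1+R^2)$. Its half-angle is $\arctan R$.

Fix a small angle $\eta>0$. For $v\ne0$, let $\Phi^\mu(v)$ be the set of vectors $y^\mu\phi(X^\mu v')$, where $v'$ ranges over unit vectors at angle less than $\eta$ from $v$. Let $\Phi^\mu(0)$ be empty. Call $(v^1,\dots,v^P)$ a *tangle* if $0\in\operatorname{conv}\bigcup_\mu\Phi^\mu(v^\mu)$. For closed cones $T^\mu\subset\mathbb R^d$, define

$$
Q(T^1,\dots,T^P)=\Pr[\,T^1\times\dots\times T^P\text{ contains no tangle}\,].
$$

Enlarging a cone can only decrease $Q$, and objects with cone $\{0\}$ can be omitted. If $T$ is the circular cone of half-angle $\arctan R-\eta$, then

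$$
p_{\rm sep}\le Q(T,\dots,T).\tag{3}
$$

We bound $Q$ by replacing the cones one at a time. One cone *hits* another if they share a nonzero point. Let $H(T,Z)$ be the probability that $UT$ hits $Z$, for a uniformly random orthogonal matrix $U$. Throughout, $Z$ ranges over cones that are projections of Borel sets, so all events are measurable after completion.

**Lemma 1.** *Let $T'$ be a random closed cone taking finitely many values. If $H(T,Z)\ge\mathbb E H(T',Z)$ for all $Z$, then*

$$
Q(T,T^2,\dots,T^P)\le\mathbb E\,Q(T',T^2,\dots,T^P).
$$

*If $\phi$ is odd and $T^2,\dots,T^P$ are subspaces, the hypothesis is needed only for $Z=-Z$.*

*Proof.* Since $X^1U$ has the law of $X^1$, rotating the first cone at random does not change $Q$. Condition on all $X^\mu$. If there is a tangle with $v^1=0$, both conditional probabilities vanish. Otherwise let $Z$ consist of $0$ and all $v^1$ that form a tangle with some point of $T^2\times\dots\times T^P$. The conditional probabilities are then $1-H(T,Z)$ and $1-\mathbb EH(T',Z)$. Under the last hypothesis, negating a tangle shows that $Z=-Z$. ∎

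For subspaces and orthants, topology forces tangles to exist. We regard $\mathbb R_+^k$ as a cone in $\mathbb R^d$ by appending zeros.

**Lemma 2.** *(a) If $\phi$ is odd and the $T^\mu$ are subspaces of total dimension greater than $M$, then $Q=0$.*

*(b) Let $\phi$ be arbitrary. Divide $n$ elements into pools and give the elements independent fair signs $\sigma$. A pool with $k^+$ positive and $k^-$ negative elements supplies a positive object with cone $\mathbb R_+^{k^+}$ and a negative object with cone $\mathbb R_+^{k^-}$. Let $Q_\sigma$ be the resulting value of $Q$, or zero if some $k^\pm>d$. Then*

$$
\mathbb E\,Q_\sigma\le\Pr[\mathrm{Bin}(n,\tfrac12)\le M].
$$

The proof is in SM A. We can now derive Eq. (2). For $D=1$ the cone is a planar wedge $W_\theta$ of angle $\theta$. Let $Z\ne\{0\}$, and let $\ell_i$ be the lengths of the gaps that its closure leaves on the unit circle. Then

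$$
H(W_\theta,Z)=1-\frac1{2\pi}\sum_i(\ell_i-\theta)_+ .\tag{4}
$$

Put $z=H(\text{ray},Z)$, so that $z\le1-\sum_i\ell_i/2\pi$. Either some gap exceeds $\theta$ or $H(W_\theta,Z)=1$. Hence $H(W_\theta,Z)\ge\min(1,z+\theta/2\pi)$. Since $H(\text{line},Z)\le\min(1,2z)$, we get

$$
H(W_\theta,Z)\ge\tfrac12H(\text{line},Z)+\tfrac\theta{2\pi}H(\text{plane},Z).
$$

By Lemma 1, each of $P-1$ wedges can be replaced by a subspace of random dimension $\mathrm{Bin}(1,\frac12)+\mathrm{Bin}(1,\frac\theta\pi)$.

For the last wedge $Z$ is symmetric, so its gaps come in pairs and $H(\text{line},Z)=z$. Therefore

$$
H(W_\theta,Z)\ge\min(1,z+\tfrac\theta\pi)\ge(1-\tfrac\theta\pi)z+\tfrac\theta\pi .
$$

This wedge can be replaced by a subspace of dimension $1+\mathrm{Bin}(1,\frac\theta\pi)$. By Lemma 2(a), $Q$ is at most the probability that the total dimension is at most $M$. Applying this to the angle $\theta-2\eta$ in Eq. (3) and letting $\eta\to0$ proves Eq. (2). The equality case and part (b) are in SM B.

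***$D$-dimensional balls:*** Define the effective dimension

$$
\Delta=\lambda d=\frac{(D+1)R^2}{1+R^2}.
$$

When $\Delta$ is large, the capacity of unprocessed balls is approximately $(1+R^{-2})/D\approx1/\Delta$ [3].

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,\Delta_0>0$ with the following property. Let the labels be balanced and $\Delta\ge\Delta_0$. Suppose that $R\le1$ and $\phi$ is any hierarchy, or that $R$ is arbitrary and $\phi$ is odd. Then, for all $N,M,P$,*

$$
M\le(1-\varepsilon)\Delta P\quad\Longrightarrow\quad p_{\rm sep}\le e^{-c\Delta P}.\tag{5}
$$

The threshold is sharp. For a linear map of rank $M$, separability means that a uniformly random subspace of codimension $M$ does not hit $C_d(\lambda)^P$. A unit vector $v\in C_d(\lambda)$ satisfies $g\cdot v\le|g_1|+\sqrt\lambda\|g\|$, so this product cone has statistical dimension at most $(1+\sqrt\Delta)^2P$. By Theorem I of Ref. [12], rank $(1+\varepsilon)\Delta P$ suffices with probability tending to one as $\Delta\to\infty$. Thus, when $N\ge M$, keeping $M$ input coordinates and discarding the rest is asymptotically optimal.

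The main step is to show that a circular cone hits every set essentially as often as a subspace of dimension $\Delta$, or an orthant of dimension $2\Delta$.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $c,\Delta_0>0$ with the following property. Let $\lambda\le1$ and $\Delta=\lambda d\ge\Delta_0$. Let $T$ be a subspace of dimension $\lfloor(1-\varepsilon)\Delta\rfloor$ or, if $\lambda\le\frac12$, an orthant of dimension $\lfloor2(1-\varepsilon)\Delta\rfloor$. Then for every $Z$,*

$$
H(C_d(\lambda),Z)\ge(1-e^{-c\Delta})\,H(T,Z).
$$

The proof is in SM C–E. The condition $R\le1$ is what allows the orthant to fit in $\mathbb R^d$.

*Proof of Theorem 2.* Choose $\eta$ so that the cone in Eq. (3) has effective dimension at least $(1-\varepsilon/8)\Delta$. Apply Lemma 3 to it with $\varepsilon/8$. For large $\Delta$ we obtain a subspace $T$ of dimension $j$ in the odd case, and otherwise an orthant $T$ of dimension $n$. Here $j$ and $n/2$ lie between $(1-\varepsilon/3)\Delta$ and $\Delta$.

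By Lemma 1, we may replace each cone independently by $T$ with probability $1-e^{-c\Delta}$, and by $\{0\}$ otherwise. Pair the positive objects with the negative ones. The probability that more than $\varepsilon P/6$ objects receive $\{0\}$ is at most $2^Pe^{-c\varepsilon\Delta P/6}$. Outside this event, $m\ge(1-\varepsilon/3)P/2$ pairs remain intact.

In the odd case $2mj>M$, so $Q=0$ by Lemma 2(a). In the other case, apply Lemma 2(b) to $m$ pools of size $2n$. Each splits evenly with probability at least $1/(2n+1)$. Since $(1-2\varepsilon/3)\Delta P\le nm\le\Delta P$, Hoeffding's inequality gives

$$
Q\le(2n+1)^m\Pr[\mathrm{Bin}(2nm,\tfrac12)\le M]\le(4\Delta+1)^{P/2}e^{-\varepsilon^2\Delta P/9}.
$$

For large $\Delta_0$, these bounds give Eq. (5) with a smaller $c$. ∎

A limiting case concerns robustness to input perturbations. Let the objects be Euclidean balls of radius $\kappa$ around $P$ standard Gaussian points, with balanced labels. For $\kappa\ge\kappa_0(\varepsilon)$, **every hierarchy with $M\le(1-\varepsilon)\kappa^2P$ has $p_{\rm sep}\le e^{-c\kappa^2P}$.**

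To see this, fix $N,P$ and $\Delta=(1-\varepsilon/2)\kappa^2$, and let $D\to\infty$. The matrix of axes has norm $(1+o(1))\sqrt D$. So, with probability tending to one, each $\mathcal M^\mu$ lies within distance $\kappa$ of $x^\mu$. Theorem 2 then applies with $\varepsilon/2$. Gardner's large-margin capacity $\alpha_0(\kappa)\sim\kappa^{-2}$ is therefore optimal over all feature maps, when the margin is measured in the input space.

This conclusion cannot follow from the VC dimension of the readout alone. Take $\kappa$ large and $N=\lceil e^{(1+\varepsilon)\kappa^2P/2}\rceil$. With high probability some coordinate $i$ has $y^\mu x_i^\mu>\kappa$ for all $\mu$. The class $\{\operatorname{sign}x_i\}_{i\le N}$ then classifies the balls, although its VC dimension is at most $\log_2N\approx0.72(1+\varepsilon)\kappa^2P$.

***Learned hierarchies:*** Now let $\phi=\phi_\Theta$ belong to a jointly Borel family, with parameters $\Theta$ that may depend on the labeled objects. Let $I$ be the mutual information between $\Theta$ and $(X^1,\dots,X^P)$.

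Suppose learning achieves separability with probability $p$, while each fixed member of the family has $p_{\rm sep}\le q$. Separability has probability $p$ under the joint law and at most $q$ under the product of the marginals. Data processing for relative entropy gives

$$
I\ge p\log(1/q)-\log2.\tag{6}
$$

Under the hypotheses of Theorem 2, saving a fixed fraction of the readout neurons therefore requires information of order $\Delta$ per object. For segments the price is exact.

**Theorem 3.** *Let $D=1$, $\alpha>\alpha_1$, $M=\lfloor P/\alpha\rfloor$ and $P\to\infty$. Any learned odd hierarchy that achieves separability with probability tending to one has $I\ge(J(\alpha)-o(1))P$, where*

$$
J(\alpha)=\max_{0<t\le1}\left[\frac{\log t}\alpha-\log\frac{1+t}2-\log\Big(1-\frac\theta\pi+\frac{\theta t}\pi\Big)\right]>0.
$$

*If $N$ grows fast enough, a learned linear map attains this rate.*

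*Proof.* Let $q$ be the right side of Eq. (2). By Cramér's theorem, $\log(1/q)=(J(\alpha)+o(1))P$, so Eq. (6) gives the lower bound.

For the converse, take $\lceil P/q\rceil$ disjoint blocks of $M$ input coordinates. By the equality case of Theorem 1, each block separates the objects independently with probability $q$. Let $\Theta$ be the first block that does, or the last block if none does. The failure probability is at most $e^{-P}$. Since $\Theta$ is a truncated geometric variable, its entropy, and hence $I$, is at most $\log(1/q)+1$. ∎

***Discussion:*** The capacity formulas of Ref. [3] were derived for one representation. We have shown that, in the regimes above, they bound every representation fixed in advance. A wider final layer can separate more objects, but it cannot separate more objects per neuron. The bounds also cover networks trained on other, independent objects. Gains in real systems must therefore come from information about the objects themselves, or from structure that ensemble (1) lacks, such as transformations shared between objects.

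Several cases remain open. For balls, the result is sharp only to leading order in $\Delta$. For maps that are not odd and $R>1$, restricting to the inner ball of radius one shows that the asymptotic gain is at most a factor of two, but we do not know whether any gain occurs. For such maps we have also not extended Theorem 1(b) beyond $R=2-\sqrt3$. Sharp bounds for other shapes, such as $L_p$ balls, would follow from analogues of Lemma 3.

## Supplementary material

### A. Proof of Lemma 2

The Borsuk–Ulam theorem states that an odd continuous map from the unit sphere of $\mathbb R^k$ to $\mathbb R^M$ has a zero if $k>M$.

(a) Choose a finite symmetric $\eta/2$-net of the unit sphere of $\mathbb R^d$. For net points $e$, let $\omega_e(v)$ be proportional to $(\eta-\angle(v,e))_+$, with $\sum_e\omega_e(v)=1$. The map

$$
(v^1,\dots,v^P)\mapsto\sum_\mu y^\mu\|v^\mu\|\sum_e\omega_e(v^\mu)\,\phi(X^\mu e),
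$$

in which terms with $v^\mu=0$ vanish, is odd and continuous. It has a zero on the unit sphere of $T^1\times\dots\times T^P$. This zero is a tangle.

(b) We use the construction behind the topological Radon theorem. Counting faces by Borsuk's theorem goes back to Bárány and Lovász [13]; see Ref. [14] for its relation to shattering.

Give pool $i$ a matrix $Y_i$ with one independent standard Gaussian column in $\mathbb R^N$ per element. Consider the nonnegative unit vectors indexed by this pool. For each such vector $e$, the set

$$
\{v:\ \angle(v,e)<\eta,\ \operatorname{supp}v\supseteq\operatorname{supp}e\}
$$

is a relatively open neighborhood of $e$. Take a finite partition of unity $\omega_e$ subordinate to these sets, and put

$$
\psi_i(v)=\|v\|\sum_e\omega_e(v/\|v\|)\,\phi(Y_ie),\qquad\psi_i(0)=0.
$$

For $v\in\mathbb R^n$, let $v_i^+$ and $v_i^-$ be the positive and negative parts of its restriction to pool $i$. Then

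$$
F(v)=\sum_i[\psi_i(v_i^+)-\psi_i(v_i^-)]
$$

is odd and continuous. Call a sign pattern $\sigma$ *free* if $F$ has no nonzero root in the corresponding closed orthant.

Suppose more than $\sum_{j\le M}\binom nj$ patterns are free. By the Sauer–Shelah lemma [15], they realize all sign patterns on some $M+1$ coordinates. Then $F$ has no nonzero root on that coordinate subspace, contradicting Borsuk–Ulam. Hence $\Pr[\sigma\text{ is free}]\le\Pr[\mathrm{Bin}(n,\frac12)\le M]$.

Now fix $\sigma$ with all $k^\pm\le d$. Split the columns of each $Y_i$ by sign, and pad each part to $d$ columns with fresh Gaussians. This gives independent Gaussian matrices $X^\mu$. By the support condition, a nonzero root in the orthant of $\sigma$ is a tangle for these objects. So $Q_\sigma\le\Pr[\sigma\text{ is free}\mid\sigma]$. Averaging over $\sigma$ proves (b). ∎

### B. Completion of Theorem 1

*Equality in (a).* Let $\phi$ be linear of rank $M$. If $M\ge2P$, both sides of Eq. (2) equal one. Otherwise the kernel of $(v^\mu)\mapsto\sum_\mu y^\mu\phi(X^\mu v^\mu)$ is a uniformly random subspace of codimension $M$ in $\mathbb R^{2P}$. The objects are separable exactly when it does not hit $W_\theta^P$.

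By the conic Crofton and Gauss–Bonnet formulas [12], this has probability $2\sum_{i\ge0}\nu_{M-1-2i}$, where $\nu_j$ are the intrinsic volumes of $W_\theta^P$. A single wedge has intrinsic volumes $(\frac12-\frac\theta{2\pi},\frac12,\frac\theta{2\pi})$, and intrinsic volumes convolve under products. So $\nu$ is the law of $B+S$, where $B$ is an independent fair bit and $S$ is the sum in Eq. (2).

If $S<M$, exactly one value of $B$ puts $B+S$ in $\{M-1,M-3,\dots\}$. If $S\ge M$, neither does. The probability is therefore $\Pr[S<M]$.

*Part (b).* Here $\theta\le\pi/6$. Put $p=2(\theta-2\eta)/\pi<\frac13$. Equation (4) is concave in $\theta$, with limit at least $z$ as $\theta\to0$. (A related subadditivity is used by Kindler and O'Donnell [11].) Thus

$$
H(W_{\theta-2\eta},Z)\ge(1-p)H(\mathbb R_+,Z)+pH(\mathbb R_+^2,Z).
$$

Replace each wedge by a quadrant with probability $p$ and by a ray otherwise. Except with probability $Ke^{-cP}$, each label receives at least $(1-\varepsilon/4)pP/2$ quadrants and $(1-\varepsilon/4)(1-p)P/2$ rays.

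Put $P'=(1-\varepsilon/2)P$. In Lemma 2(b), take $\lfloor2pP'\rfloor$ pools of size two and $\lfloor(1-3p)P'\rfloor$ pools of size one. On average they supply at most $pP'/2$ quadrants and $(1-p)P'/2$ rays of each label. For large $P$, with probability at least $\frac12$ they supply no more than the guaranteed numbers above. Monotonicity of $Q$ gives

$$
p_{\rm sep}\le Ke^{-cP}+2\Pr[\mathrm{Bin}(n,\tfrac12)\le M],\qquad n\ge(1+p)P'-2.
$$

Since $(1+p)/2\to\alpha_1^{-1}$ as $\eta\to0$, a small fixed $\eta$ makes $n/2-M$ at least a positive multiple of $P$. Hoeffding's inequality finishes the proof. ∎

### C. Subspaces and circular cones

We use the following standard Gaussian estimates [16]:

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- In $\mathbb R^n$, $\sqrt n-1\le\mathbb E\|g\|\le\sqrt n$.
- The singular values of a $k\times\ell$ Gaussian matrix, $k\le\ell$, lie within $\sqrt k+t$ of $\sqrt\ell$. Each of the two bounds fails with probability at most $e^{-t^2/2}$.

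We also use Gordon's inequality [17]. Let $G$ be a standard Gaussian matrix and $g,f$ independent standard Gaussian vectors of matching sizes. For any deterministic set of triples $(v,z,r)$ with $\|v\|=1$,

$$
\Pr[\exists(v,z,r):\|Gv-z\|<r]\le2\Pr[\exists(v,z,r):\|g-z\|-f\cdot v<r].\tag{S1}
$$

This is his min–max comparison of $e\cdot Gv+g_0$ with $e\cdot g-f\cdot v$, where $e$ ranges over unit vectors and $g_0$ is an extra standard Gaussian. The covariances differ by $(1-e\cdot e')(1-v\cdot v')$. The factor 2 comes from restricting to $g_0\le0$.

Define the thickened subspace

$$
L_n(j,\lambda)=\{v\in\mathbb R^n:\operatorname{dist}^2(v,\mathbb R^j)\le\lambda\|v\|^2\}.
$$

**Lemma 4.** *Suppose $1\le j\le n$, $t>0$, $\lambda'\le1$ and*

$$
\sqrt{\lambda'n}\ge\sqrt{\lambda n}+(1+\sqrt\lambda)\sqrt j+5t+1.
$$

*Then every $Z$ satisfies either $H(L_n(j,\lambda),Z)\le5e^{-t^2/2}$ or $H(C_n(\lambda'),Z)\ge1-2e^{-t^2/2}$. In particular,*

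$$
H(L_n(j,\lambda),Z)\le H(C_n(\lambda'),Z)+5e^{-t^2/2}.
$$

*Proof.* Note that $\lambda<1$. Put $\rho=\mathbb E\operatorname{dist}(g,Z)$ and $r=\sqrt{\lambda n}+\sqrt{\lambda j}+t$.

Suppose $\rho\ge r+\sqrt j+2t$. Realize the random subspace as the range of an $n\times j$ Gaussian matrix $G$. A hit gives a unit vector $v$ and $z\in Z$ with $\|Gv-z\|\le\sqrt\lambda\|G\|$. This is less than $r$, except with probability $e^{-t^2/2}$. By (S1), the hitting probability is at most

$$
e^{-t^2/2}+2\Pr[\operatorname{dist}(g,Z)-\|f\|<r]\le5e^{-t^2/2}.
$$

Suppose instead $\rho<r+\sqrt j+2t$. With probability at least $1-2e^{-t^2/2}$,

$$
\operatorname{dist}(g,Z)<r+\sqrt j+3t\le\sqrt{\lambda'}(\sqrt n-1-t)\le\sqrt{\lambda'}\|g\|.
$$

Then the copy of $C_n(\lambda')$ with axis $g$ hits $Z$. ∎

### D. Orthants and circular cones

First we note a *product rule*. Suppose $H(T,Z)\le KH(T',Z)+\delta$ for all $Z$, with $K\ge1$. Then the same holds for $T\times S$ and $T'\times S$, for any closed cone $S$.

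Indeed, we may apply an extra independent rotation to the first factor and condition on the overall rotation. If $\{0\}\times S$ hits the rotated $Z$, both products hit it. Otherwise apply the hypothesis to the cone of all $v$ such that $(v,s)$ lies in the rotated $Z$ for some $s\in S$.

**Lemma 5.** *For every $\lambda\in(\frac12,1]$ there is $K$ such that, for all $n$ and $Z\subset\mathbb R^n$,*

$$
H(\mathbb R_+^n,Z)\le KH(C_n(\lambda),Z)+Ke^{-n/K}.
$$

*Proof.* Call $\lambda$ admissible if such a $K$ exists. The value $1$ is admissible, since an orthant lies in a half-space, and admissibility passes to larger values. Fix $\lambda_0>\frac12$. We find $\xi>0$ such that if $\lambda\in[\lambda_0,1]$ is admissible, so is $(1-\xi^3/4)\lambda$. Finitely many iterations then prove that $\lambda_0$ is admissible. Small $n$ can always be absorbed into $K$.

*Choice of $\xi$.* Put $q=k+\beta^2-\sqrt{2k}\,\beta$, and note that $q\ge(k+\beta^2)/4$. Since $\lambda_0>\frac12$, the form $q-(1-\lambda_0)\beta^2$ is positive definite in $(\sqrt k,\beta)$. So we can choose $\xi\in(0,\frac1{28})$ with

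$$
(1-28\xi)q\ge(1-\lambda_0)\beta^2+\xi k\qquad\text{for all }k,\beta\ge0.\tag{S2}
$$

Set $\ell=n-1$ and $k=\lfloor\xi^2\ell\rfloor$. By admissibility and the product rule, it suffices to bound the hitting probability of $T=C_{n-k}(\lambda)\times\mathbb R_+^k$. We show that

$$
H(T,Z)\le2H\big(L_n(2,(1-\xi^3/2)\lambda),Z\big)+Ke^{-cn}.\tag{S3}
$$

Lemma 4, with $t$ a small multiple of $\sqrt n$, then completes the step.

*Gaussian comparison.* Condition on the axis $a$ of the rotated circular factor. Realize the random plane in (S3) as $\operatorname{span}(a,f)$, with $f$ Gaussian in $a^\perp$. If $a\in Z$, this plane hits $Z$, so assume $a\notin Z$.

The last $k$ coordinates of the rotated frame are given by a uniformly random $k\times\ell$ matrix $W$ on $a^\perp$ with orthonormal rows. A hit gives a unit vector $z=a\cos\vartheta+v\sin\vartheta\in Z$, with $v\perp a$ a unit vector, such that $\tau=\sqrt\ell\,Wv$ satisfies

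$$
\tau\in\mathbb R_+^k,\qquad\sin^2\vartheta\,\big(1-(1-\lambda)\beta^2/\ell\big)\le\lambda,\qquad\beta=\|\tau\|.\tag{S4}
$$

Write $W=(GG^T)^{-1/2}G$ with $G$ Gaussian. Except with probability $2e^{-k/2}$, the singular values of $G$ lie within $2\sqrt k$ of $\sqrt\ell$. In that case $\|Gv-\tau\|<2\xi\beta+1$.

Apply (S1) to the triples $(v,\tau,2\xi\beta+1)$ arising from all unit $z\in Z$ and all $\tau$ satisfying (S4). This set does not depend on $G$. Up to the error just noted, the hitting probability is at most twice the probability that some such triple has

$$
f\cdot v>\|g-\tau\|-2\xi\beta-1.\tag{S5}
$$

*Distance to the plane.* Except with exponentially small probability,

$$
\|g\|^2\ge(1-\xi)k,\qquad\|g_+\|\le(1+\xi)\sqrt{k/2},\qquad\|f\|\le(1+\xi)\sqrt\ell,
$$

where $g_+$ is the positive part of $g$. Since $g\cdot\tau\le\beta\|g_+\|$,

$$
\|g-\tau\|^2\ge q-\xi(k+\sqrt{2k}\,\beta)\ge(1-8\xi)q.
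$$

For large $n$ we also have $2\xi\beta+1\le5\xi\sqrt q$. So (S5) gives $f\cdot v\ge(1-13\xi)\sqrt q$. Put $\gamma=f\cdot v/\|f\|$. By (S2),

$$
\ell\gamma^2\ge(1-28\xi)q\ge(1-\lambda)\beta^2+\xi k.
$$

By (S4), the squared distance from $z$ to $\operatorname{span}(a,f)$ is

$$
\sin^2\vartheta\,(1-\gamma^2)\le\sin^2\vartheta\,\big(1-(1-\lambda)\beta^2/\ell\big)(1-\xi k/\ell)\le(1-\xi^3/2)\lambda.
$$

This proves (S3). ∎

### E. Proof of Lemma 3

Write $C=C_d(\lambda)$. Constants depend only on $\varepsilon$, and $\Delta$ is large.

*An additive bound.* We first show that every $Z$ satisfies

$$
H(T,Z)\le e^{-c\Delta}\quad\text{or}\quad H(C,Z)\ge1-e^{-c\Delta}.\tag{S6}
$$

For the subspace, this is Lemma 4 with zero thickness and $t$ a small multiple of $\sqrt\Delta$.

For the orthant, put

$$
n=\lfloor2(1-\varepsilon)\Delta\rfloor,\qquad\lambda_1=\frac{1+\varepsilon/3}2,\qquad\lambda_2=\frac{(1+\varepsilon/3)n}d<1.
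$$

By Lemma 5 and the product rule,

$$
H(T,Z)\le KH(C_n(\lambda_1)\times\{0\},Z)+Ke^{-n/K}.
$$

Condition on the axis $a$ of the cone on the right, and suppose $a\notin Z$. Take the points of $Z$ in the copy of $C_d(\lambda_1)$ with axis $a$, and let $Z_a$ be their projection onto $a^\perp$. A hit means that a uniformly random $(n-1)$-dimensional subspace of $a^\perp$ hits $Z_a$.

We have $\lambda_2(d-1)\ge(1+\varepsilon/3)(n-1)$. So Lemma 4 replaces this subspace by a copy of $C_{d-1}(\lambda_2)$ with random axis $a'$, at an additive cost $5e^{-cn}$. If that copy hits $Z_a$, some unit vector of $Z$ has squared distance at most $\lambda_1\lambda_2$ from $\operatorname{span}(a,a')$. The same conclusion is trivial when $a\in Z$. Hence

$$
H(T,Z)\le KH(L_d(2,\lambda_1\lambda_2),Z)+Ke^{-c\Delta}.
$$

Finally, $\lambda_1\lambda_2d\le(1+\varepsilon/3)^2(1-\varepsilon)\Delta\le(1-\varepsilon/3)\Delta$. Lemma 4 with $j=2$ and $t$ a small multiple of $\sqrt\Delta$ gives (S6).

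*From additive to multiplicative.* An additive error would accumulate over the $P$ objects, so we remove it. By (S6), $H(T,Z')\le H(C,Z')+\delta$ for every cone $Z'$, where $\delta=e^{-c\Delta}$.

Fix $Z$ and put $A=H(C,Z)$ and $B=H(T,Z)$. We may assume $A<B$. Let $Z'$ be the union of $m=\lfloor1/B\rfloor$ independent random rotations of $Z$. Averaging the additive bound over these rotations gives

$$
\delta\ge(1-A)^m-(1-B)^m\ge m(B-A)(1-B)^{m-1}\ge\frac{B-A}{2eB}.
$$

The last step uses $1/(2B)\le m\le1/B$. Thus $A\ge(1-2e\delta)B$, which is Lemma 3 with a smaller $c$. ∎
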